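# A curvilinear residual method for symmetric systems of equations and its evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free residual methods for $F(x)=0$ are known to have limit points at which $\langle J(x)F(x),F(x)\rangle=0$, where $J$ is the Jacobian. The known worst-case cost of reaching this condition to accuracy $\varepsilon$ is $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluations of $F$. For systems with a continuous symmetric Jacobian and a bounded level set, we replace backtracking by bisection along an implicit curve. Every limit point of the resulting output sequence satisfies $JF=0$. If $J$ is Hölder continuous, with any exponent, the condition above is reached to accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ evaluations, independently of the dimension. We prove a matching lower bound, up to a factor $\log^4(1/\varepsilon)$. It applies to deterministic methods in high dimension, when the Lipschitz constant of $J$ may grow like $\varepsilon^{-1/2}$ and the final residual may be at most twice the initial one.

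**Keywords:** Symmetric systems of equations; Derivative-free methods; Global convergence; Evaluation complexity.

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous symmetric Jacobian $J$ and only values of $F$ are available. We write

$$f(x)=\tfrac12\|F(x)\|^2,\qquad h(x)=\langle J(x)F(x),F(x)\rangle .$$

The DF-SANE method of La Cruz, Martínez, and Raydan [7] and its variant by Cheng and Li [4] search along $\pm F(x)$ under a nonmonotone rule. Arzani and Peyghami [1] added a dwindling filter and a relaxed line search. Their main theorem assumes a bounded level set and bounded iterates. It states that the limit points of a certain subsequence satisfy

$$h(x^*)=0. \tag{2}$$

It gives no rate, and its proof does not use the symmetry assumed in [1].

Symmetry allows $\nabla f=JF$ to be approximated by one difference of residuals. Li and Fukushima [8] and Cheng and Chen [3] used this to obtain asymptotic convergence results. Su, Zhang, and Zhao [11] recently proved a dimension-free linear rate for symmetric systems whose Jacobian is uniformly nonsingular.

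Without nonsingularity, the best bound for (2) that we know of in the literature is due to Grapiglia and Chorobura [6]. For a Lipschitz Jacobian, not necessarily symmetric, they reach an $\varepsilon$-approximate form of (2) in $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluations. The usual estimate for steepest descent on $f$ also has exponent 2.

We show that a different search lowers the exponent to 1 for symmetric systems.

- Under the smoothness and level set assumptions of [1], and without assuming bounded iterates, every limit point of the outputs satisfies $JF=0$. Each output also satisfies an explicit bound on $|h|$ (Theorem 1).
- If $J$ is Hölder continuous, then $|h|\le\varepsilon$ is reached in $O(\varepsilon^{-1})$ evaluations. The Hölder data enter only through an additive polylogarithmic term. A similar bound holds for a relative form of (2) (Corollary 1).
- In the setting described in the abstract, no deterministic method improves on this by more than a factor $\log^4(1/\varepsilon)$ (Theorem 2).

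The main contributions are the two complexity bounds. They concern a modification of the method in [1], not that method itself.

Several ingredients have earlier sources. If $F=\nabla g$, then $h$ is the infinity Laplacian of $g$, and inequality (4) below is a smooth, local relative of the comparison with cones of Crandall, Evans, and Gariepy [5]. Our search curve is a proximal path; such paths are used in [11] to build a merit function. The bisection resembles the bracketing phase of a Wolfe line search [10]. The lower bound uses the resisting oracle technique of [9], in the form used in [2].

Section 2 states the algorithm and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes.

## 2 The new algorithm

Fix a point $x$, a step length $s$, and a sign $\sigma\in\{-1,1\}$. Put $G=\sigma F$ and $y=x-sG(x)$. When the trial point $y$ is rejected, backtracking examines the segment from $y$ to $x$. We examine instead the curve

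$$P(t)=y+tG(P(t)),\qquad 0\le t\le s, \tag{3}$$

which has the same endpoints. Let $B=\sigma J(P(t))$. If $t\|B\|<1$, then $P'=(I-tB)^{-1}G$, and symmetry gives

$$\frac{d}{dt}f(P(t))=\langle BG,G\rangle+t\langle (I-tB)^{-1}BG,BG\rangle\ \ge\ \sigma h(P(t)). \tag{4}$$

The second term is nonnegative. Thus, if the step from $x$ to $y$ reduces $f$ by less than $s\varepsilon$, the curve contains a point with $\sigma h<\varepsilon$. The step length need not shrink with $\varepsilon$.

In the following procedure, to *test* a pair $(u,v)$ means to check

$$\|F(u)-F(v)\|\le\frac{\|u-v\|}{2s}. \tag{5}$$

The procedure aborts as soon as a test fails.

**Procedure 1.** *Curvilinear search with input $(x,s,\varepsilon,K)$, where $K\ge1$ is an integer*

**Step 0.** Set $\delta=2^{-K}s$ and define
$$D(u)=\delta^{-1}\langle F(u+\delta F(u))-F(u),F(u)\rangle .$$
Choose $\sigma$ with $\sigma D(x)\ge0$. Set $G=\sigma F$, $y=x-sG(x)$, $P_0=y$, $P_s=x$, and $[a,b]=[0,s]$. Test $(x,y)$.

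**Step 1.** Repeat the following $K$ times.

- Set $t=(a+b)/2$ and $u_0=x$. For $i=0,\dots,2K-1$, compute $u_{i+1}=y+tG(u_i)$ and test $(u_i,u_{i+1})$. Set $P_t=u_{2K}$.
- If $\sigma D(P_t)\ge0$ and $f(P_t)-\varepsilon t\le f(P_b)-\varepsilon b$, set $b=t$. Otherwise set $a=t$.

**Step 2.** Set $p=P_a$, $p'=p+\delta G(p)$, and $z=P_b$. Test $(p,z)$ and $(p',z)$. Return $z$.

The procedure uses $O(K^2)$ evaluations and stores a fixed number of vectors. We also use the difference step of [3, 8],

$$Y_\alpha(x)=x-\big(F(x+\alpha F(x))-F(x)\big).$$

**Algorithm 1.** *A curvilinear residual method*

**Step 0.** Given $x_0$ and $s_0>0$, set $x=x_0$, $s=s_0$, $f_0=f(x_0)$, $\varepsilon_0=f_0/s_0$, and $k=0$.

**Step 1.** If $F(x)=0$, stop. Evaluate $F$ at $x\pm sF(x)$ and, optionally, at two further trial points. If the best trial point $x^+$ satisfies $f(x^+)\le f(x)-s\varepsilon_k$, set $x=x^+$ and repeat Step 1.

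**Step 2.** Call Procedure 1 with $\varepsilon=\varepsilon_k$ and $K=\lceil\sqrt{f_0/(s\varepsilon_k)}\,\rceil$. If it aborts, halve $s$ and go to Step 1. Otherwise output the returned point as $z_k$.

**Step 3.** Let $x$ minimize $f$ among $z_k$ and the points $Y_\alpha(z_k)$, $\alpha=1,2^{-1},\dots,2^{-k}$. Set $\varepsilon_{k+1}=\varepsilon_k/2$, increase $k$ by one, and go to Step 1.

**Remark 1.** The optional points may be the spectral trial points of [1, 7]. The algorithm needs no problem constants. We assume exact arithmetic throughout.

## 3 Convergence analysis

We make two assumptions.

**A1.** $F$ is continuously differentiable on $\mathbb R^n$, and $J(x)$ is symmetric for every $x$.

**A2.** The level set $\mathcal L=\{x: f(x)\le f_0\}$ is bounded.

Put $r_0=\|F(x_0)\|$ and $\Omega=\{x:\operatorname{dist}(x,\mathcal L)\le3s_0r_0\}$. Let $L\ge1/(4s_0)$ be a bound for $\|J\|$ on $\Omega$, and define

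$$\omega(t)=\sup\{\|J(u)-J(v)\|: u,v\in\Omega,\ \|u-v\|\le t\}.$$

Since $\Omega$ is compact, $\omega(t)\to0$ as $t\to0$. The letter $C$ and the constants in $O(\cdot)$ are absolute in this section.

### 3.1 Analysis of one step

The first lemma shows what (4) gives when $h$ is bounded away from zero relative to the residual. It needs no modulus of continuity.

**Lemma 1.** *Let A1–A2 hold, and suppose $|h|\ge\mu\|F\|^2$ on $\mathcal L$ for some $\mu>0$. For $x\in\mathcal L$ and $0<s\le\min\{s_0,1/(2L)\}$,*

$$\min_\pm\|F(x\pm sF(x))\|\le e^{-\mu s}\|F(x)\|.$$

*Proof.* Assume $r=\|F(x)\|>0$, and let $\sigma$ be the sign of $h(x)$. The map $u\mapsto y+tG(u)$ is a contraction of the closed ball with center $x$ and radius $2sr$. So (3) defines a curve in this ball, and it is $C^1$ by the implicit function theorem. The residual does not vanish on the curve: a zero would equal $y$, whereas $\|F(y)\|\ge r/2$.

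Move along the curve from $t=s$ towards $t=0$. As long as $\sigma h>0$, inequality (4) keeps the curve in $\mathcal L$, so $\sigma h\ge2\mu f>0$. By continuity this holds on all of $[0,s]$. Integrating (4) gives $f(y)\le e^{-2\mu s}f(x)$. □

Symmetry is essential here. For $F(x)=(\mu I+S)x$ with $S$ a skew-symmetric $2\times2$ matrix, the best residual step reduces $\|F\|$ only by the factor $(1-\mu^2/\|J\|^2)^{1/2}$.

**Lemma 2.** *Let A1–A2 hold. Let $x\in\mathcal L$, $r=\|F(x)\|>0$, $\varepsilon>0$, and $1/(4L)\le s\le s_0$. Suppose that $f(x\pm sF(x))>f(x)-s\varepsilon$ for both signs. Then Procedure 1 can abort only if $s>1/(2L)$. If it returns $z$, then $f(z)\le f(x)$ and*

$$|h(z)|\le\varepsilon+Cr^2\big(\omega(6sr2^{-K})+L2^{-K}\big). \tag{6}$$

*Proof.* We have $\|u_1-u_0\|\le sr$. As long as the tests succeed,

$$\|u_{i+1}-u_i\|\le2^{-i}sr,\qquad \|u_i-x\|\le2sr,\qquad \|F(u_i)\|\le2r,$$

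and $\|F(y)\|\le 3r/2$. Every evaluation point therefore lies in the ball with center $x$ and radius $3sr$, which is contained in $\Omega$. Hence no test fails if $s\le1/(2L)$.

Suppose now that the procedure returns. Each $P_t$ satisfies

$$\|P_t-y-tG(P_t)\|\le4^{-K}sr. \tag{7}$$

The quantity $f(P_b)-\varepsilon b$ never increases, so $f(z)\le f(x)$. The bisection also preserves the inequality $\sigma D(P_b)\ge0$ and the alternative

$$\sigma D(P_a)<0\quad\text{or}\quad f(P_a)-\varepsilon a>f(P_b)-\varepsilon b. \tag{8}$$

Initially the second case of (8) holds by hypothesis.

At termination $b-a=\delta$. Put $u=z-p$ and $\Delta=G(z)-G(p)$. By (7),

$$u=\delta G(p)+b\Delta+e,\qquad \|e\|\le2^{1-K}\delta r\le\delta r.$$

The test on $(p,z)$ gives $s\|\Delta\|\le\|u\|/2$. Thus $\|u\|\le6\delta r$ and $\|\Delta\|\le3\delta r/s$.

Write $\omega_*=\omega(6\delta r)$. Then $|D-h|\le4r^2\omega_*$ at both $p$ and $z$. Moreover,

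$$h(z)-h(p)=\langle(J(z)-J(p))F(z),F(z)\rangle+\langle J(p)(F(z)-F(p)),F(z)+F(p)\rangle,$$

so $|h(z)-h(p)|\le r^2\omega_*+9Lr^22^{-K}$. Since $\sigma h(z)\ge-4r^2\omega_*$, it remains to prove

$$\sigma h(p)\le\varepsilon+Cr^2(\omega_*+L2^{-K}). \tag{9}$$

This is immediate in the first case of (8). In the second case,

$$\langle\Delta,G(p)\rangle\le f(z)-f(p)<\varepsilon\delta. \tag{10}$$

Put $B=\sigma J(p)$, $E=G(p')-G(p)$, and $w=z-p'=b\Delta+e$. Then $u=\delta G(p)+w$ and $\|w\|\le4\delta r$. Both $\Delta-Bu$ and $E-\delta BG(p)$ have norm $O(\omega_*\delta r)$. By the symmetry of $B$,

$$\delta\langle\Delta,G(p)\rangle=\delta^2\sigma h(p)+\langle w,E\rangle+O(\omega_*\delta^2r^2). \tag{11}$$

Now $E=\Delta-(G(z)-G(p'))$. Using the test on $(p',z)$, the bound $\|w\|^2\le2b^2\|\Delta\|^2+2\|e\|^2$, and $b\le s$, we get

$$\langle w,E\rangle\ge\langle w,\Delta\rangle-\frac{\|w\|^2}{2s}\ge-\|e\|\|\Delta\|-\frac{\|e\|^2}{s}\ge-\frac{8\cdot2^{-K}\delta^2r^2}{s}.$$

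Together with (10), (11), and $1/s\le4L$, this proves (9). □

### 3.2 Analysis of the whole run

**Theorem 1.** *Let A1–A2 hold. Algorithm 1 either stops at a solution of (1) or produces an infinite sequence $\{z_k\}\subset\mathcal L$ with $f(z_k)$ nonincreasing. Moreover:*

1. *Every limit point $x^*$ of $\{z_k\}$ satisfies $J(x^*)F(x^*)=0$, and hence (2).*
2. *Within $CLf_0/\varepsilon_k$ evaluations, the algorithm has stopped or has produced $z_k$. With $\theta_k=2^{-2^{k/2}}$,*
$$|h(z_k)|\le\varepsilon_k+Cf_0\big(\omega(6s_0r_0\theta_k)+L\theta_k\big). \tag{12}$$
3. *If $\omega(t)=o(1/\log^2t)$ as $t\to0$, then for all sufficiently small $\varepsilon$ a point of $\mathcal L$ with $|h|\le\varepsilon$ is produced within $CLf_0/\varepsilon$ evaluations.*

*Proof.* By Lemma 2 and induction, $f$ never increases and $s\ge1/(4L)$ throughout.

We count the evaluations made before $z_k$ is output. Each accepted move in Step 1 reduces $f$ by at least $\varepsilon_k/(4L)$, so there are at most $4Lf_0/\varepsilon_k$ such moves.

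A call of Procedure 1 with tolerance $\varepsilon_j$, together with the rejected trials before it, costs $O(f_0/(s\varepsilon_j))$. This ratio starts at 1 and doubles after every call, because either $s$ or the tolerance is halved. It is at most $4Lf_0/\varepsilon_k$ for $j\le k$. The calls therefore cost $O(Lf_0/\varepsilon_k)$ in total.

Step 3 costs $O((k+1)^2)$ in total, and $2^k\le4Lf_0/\varepsilon_k$. This proves the evaluation bound and shows that each $z_k$ is reached unless the algorithm stops. The call that returns $z_k$ has $K\ge2^{k/2}$, so (6) gives (12).

Let $x^*$ be a limit point. Then $f(z_k)\to f(x^*)$. For $\alpha=2^{-i}$ and $k\ge i$, Step 3 gives $f(z_{k+1})\le f(Y_\alpha(z_k))$. Passing to the limit,

$$f(x^*)\le f(Y_\alpha(x^*))=f(x^*)-\alpha\|J(x^*)F(x^*)\|^2+o(\alpha).$$

Letting $i\to\infty$ proves part 1.

Under the hypothesis of part 3, the last term of (12) is $o(2^{-k})$. So $|h(z_k)|\le2\varepsilon_k$ for large $k$, and we take the first $k$ with $2\varepsilon_k\le\varepsilon$. □

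For a Hölder Jacobian, the bound can be made uniform over the problem class.

**Corollary 1.** *Let A1–A2 hold, let $s_0=1/(2L)$, and suppose $\omega(t)\le Ht^\nu$ with $0<\nu\le1$. Put $\Lambda=H(r_0/L)^\nu/L$ and*

$$\mathcal N(\kappa)=\kappa+\nu^{-2}\log^2\big((2+\Lambda)\kappa\big).$$

1. *For $0<\varepsilon\le Lr_0^2$, Algorithm 1 finds $z\in\mathcal L$ with $|h(z)|\le\varepsilon$ in $O(\mathcal N(Lr_0^2/\varepsilon))$ evaluations.*
2. *For $0<\mu\le L$ and $0<\eta\le r_0$, a variant that uses $H$ and $\nu$ finds $z\in\mathcal L$ with $\|F(z)\|\le\eta$ or $|h(z)|\le\mu\|F(z)\|^2$ in $O(\mathcal N(L/\mu)\log(2r_0/\eta))$ evaluations.*

*Proof.* No call aborts, and the last term of (6) is at most $CLr^2(1+\Lambda)2^{-\nu K}$.

For part 1, note that $\varepsilon_k=Lr_0^22^{-k}$. Take the first $k$ for which $2^k$ exceeds a sufficiently large absolute multiple of $\mathcal N(Lr_0^2/\varepsilon)$.

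For part 2, run Steps 1 and 2 with tolerance $\mu f(x)/4$ at the current point $x$, stopping if $\|F(x)\|\le\eta$. Fix $K=O(\nu^{-1}\log((2+\Lambda)L/\mu))$ so that the last term of (6) is at most $\mu f(x)/4$. An accepted move multiplies $f$ by at most $1-\mu/(8L)$. A call returns $z$ with $|h(z)|\le\mu f(x)/2$. If $f(z)\ge f(x)/4$, then $|h(z)|\le\mu\|F(z)\|^2$ and we stop. Otherwise the residual norm has been halved, and we continue from $z$. Counting moves and calls gives the bound. □

## 4 A lower bound

We count the point returned by a method as one of its evaluation points.

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $L,r,\varepsilon>0$, let $\kappa=Lr^2/\varepsilon\ge\kappa_0$, and let $n\ge\kappa$. For every deterministic method that uses only values of $F$, there is a map $F$ satisfying A1 such that:*

1. *$\|F(0)\|=r$, and the set $\{\|F\|\le2r\}$ is bounded;*
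2. *$\|J\|\le L$ on $\mathbb R^n$, and $J$ is Lipschitz with constant $L^2\sqrt\kappa/r$;*
3. *none of the first $\lfloor c_0\kappa/\log^4\kappa\rfloor$ evaluation points satisfies both $\|F\|\le2r$ and $|h|\le\varepsilon$.*

On this class, Corollary 1 applies with $\nu=1$ and $\Lambda=\sqrt\kappa$ and gives $O(\kappa)$ evaluations.

The map will be the gradient of a sum of two-dimensional blocks placed along a common axis. Each block has its own transverse direction, and one evaluation reveals at most two of these directions.

Let $M$ be a large absolute constant, and let the integer $q$ be large in terms of $M$. Put

$$\gamma=\frac1{M\log q},\qquad \tau=\frac M\gamma,\qquad \rho=\frac1{M\tau},\qquad \beta=\frac1{M\tau\sqrt q}.$$

The constants $C$ below do not depend on $M$ or $q$. We write $D^2\varphi[\alpha,p]$ for the second derivative of $\varphi(t,y)$ in the direction $(\alpha,p)$.

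### 4.1 The two-dimensional block

Define a positive function $w(t)$ and put $m=ww''$, as follows.

- For $t\le0$, let $w=e^{-t}$.
- Continue with $m=1$ until the time $t_0$ at which $w'=0$. On this interval $w'^2=1+2\log w\le w^2$ and $w''\ge1$, so $t_0\le1$.
- On $[t_0,t_1]$, where $t_1=t_0+1$, let $m$ decrease linearly to zero. Afterwards let $m=0$.

For $t\ge t_1$, the function $w$ equals an affine function $\ell$ of slope $\lambda>0$. Since $m'\le0$ and $-w'\le w$, we have almost everywhere

$$w'''=m'/w-w''w'/w\le w''. \tag{13}$$

Call $W=[-\tau-1,t_1+1]$ the *window*, and put

$$E(t)=\begin{cases}0,&t<-\tau-1,\\ \tau^{-2},&-\tau-1\le t<-1,\\ \tau^{-1},&-1\le t\le t_1+1,\\ \gamma^2/t,&t>t_1+1.\end{cases}$$

**Lemma 3.** *There is a smooth function $\Phi:\mathbb R^2\to\mathbb R$ with the following properties.*

*(a) For $t\le-\tau-1$, $\Phi=y^2/2+\mathrm{const}$.*

*(b) For $t\ge t_1+1$, $\Phi_y(t,0)=0$, and the first three derivatives of $\Phi(t,0)+\gamma\lambda t$ are $O(\rho^2/t^2)$.*

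*(c) $|\Phi_{yy}|+|\Phi_{ty}|\le C$. Also $|\Phi_{tt}|\le C$ for $t\notin W$, and $|\Phi_{tt}|\le C/\beta$ for $t\in W$. The gradient of each second derivative obeys the corresponding bound multiplied by $C/\rho$. As $|y|\to\infty$, $|\Phi_y|\to\infty$ locally uniformly in $t$.*

*(d) Wherever $|\Phi_y|\le2/\beta$, we have $|\Phi_t|\le C(1+|\Phi_y|)$ and*

$$D^2\Phi[\alpha,-\Phi_y]\ge-CE(t)\qquad\text{for }|\alpha-1|\le1/\tau.$$

*Proof.* We first build a piecewise smooth function $\varphi$ and estimate its Hessian. We then cut it off and smooth it.

*Construction.* Fix a smooth function $\chi$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Fix a smooth function $v$ supported in $[-3/4,-1/4]$ and equal to 1 near $-1/2$. With $\xi=z/w$ and $d=|z|-w$, put

$$\psi(t,z)=\begin{cases}-\dfrac{w'}{2w}z^2-\gamma\,\chi(t-t_1)\,w\,v(\xi),&|z|\le w,\\[2mm] \tfrac12d^2-w'd-\tfrac12ww',&|z|\ge w.\end{cases}$$

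The values and gradients agree on $|z|=w$, so $\psi$ has a locally Lipschitz gradient. For $t\le0$ it equals $z^2/2$.

Let $\zeta(t)=\chi(t/\tau)\ell(t)/2$. Then $|\zeta'|\le C$ and $|\zeta''|+|\zeta'''|\le C/\tau$, and $\zeta$ is affine for $t\ge0$. Define

$$\varphi(t,y)=\psi(t,z)-\zeta'(t)z-\tfrac12\int_{-\infty}^t\zeta'^2,\qquad z=y-\zeta(t).$$

For $t\le-\tau$ this is $y^2/2$. For $t\ge t_1$ and $y$ in a fixed neighborhood of zero, substituting $\zeta=w/2$ gives

$$\varphi(t,y)=-\frac{\lambda y^2}{2w(t)}-\gamma\lambda t+\mathrm{const}. \tag{14}$$

*The Hessian.* For a function $b(t)$, put $d=y-b(t)$ and $\Pi_b=\frac12d^2-b'd-\frac12\int b'^2$. Differentiation gives

$$\partial_y\Pi_b=d-b',\qquad \partial_t\Pi_b=-(b'+b'')d+\tfrac12b'^2,$$

$$D^2\Pi_b[\alpha,p]=\big(p-(b'+b'')\alpha\big)^2-\alpha^2\big((b''+b''')d+b''^2\big). \tag{15}$$

Let $|\alpha-1|\le1/\tau$ and $|p+\varphi_y|\le1/\tau$. We bound $Q=D^2\varphi[\alpha,p]$ almost everywhere.

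For $t<-\tau$, $Q\ge0$. For $-\tau<t<0$, we have $\varphi=\Pi_\zeta$, and (15) gives

$$Q\ge\big(z+O(1/\tau)\big)^2-C|z|/\tau-C/\tau^2\ge-C/\tau^2.$$

For $t>0$, we have $Q=D^2\psi[\alpha,\tilde p]$, where $\tilde p=p-\zeta'\alpha=-\psi_z+O(1/\tau)$. There are three cases.

*Case 1: $|z|>w$.* By symmetry take $z>w$. Here $\psi$ is $\Pi_w$ plus a function of $t$ with derivative $-m/2$. For $t>t_1$, (15) gives $Q\ge0$. For $0<t<t_1$, (13) and (15) give

$$Q=d^2+(w''-w''')d-\tfrac12m'+O\big((1+d)/\tau\big)\ge-C/\tau.$$

*Case 2: $|z|<w$ and $0<t<t_1$.* The first two derivatives of $\psi$ are bounded here, so $Q=D^2\psi[1,-\psi_z]+O(1/\tau)$. We use the identity

$$D^2\psi[1,-\psi_z]=-(\partial_t-\psi_z\partial_z)\big(-\psi_t+\tfrac12\psi_z^2\big).$$

For $\gamma=0$, the last bracket is $m\xi^2/2$ and $(\partial_t-\psi_z\partial_z)\xi=0$. The expression then equals $-m'\xi^2/2\ge0$. The $\gamma$ term changes it by $O(\gamma)$, and only where $m'=-1$ and $|\xi|\ge1/4$. It therefore stays nonnegative, and $Q\ge-C/\tau$.

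*Case 3: $|z|<w$ and $t>t_1$.* Here $\psi=-wV(\xi)$ with $V=\lambda\xi^2/2+\gamma v$, and $-\psi_z=\lambda\xi+\gamma v'$. Hence

$$Q=-\frac{V''(\xi)}{w}(\tilde p-\lambda\xi\alpha)^2\ge-\frac{C\gamma^2}{t}.$$

The same formulas show that $|\varphi_t|\le C(1+|\varphi_y|)$ and $|\varphi_{yy}|+|\varphi_{ty}|\le C$. They also give $|\varphi_{tt}|\le C$ outside $[-\tau,t_1]$ and $|\varphi_{tt}|\le C(\tau+|y|)$ inside it.

*Cutoff.* For $t\ge-\tau$, put $T=t+2\tau$. On each side of the region $|y|\ge CT$, we have $\varphi-y^2/2=k_1(t)y+k_0(t)$, where

$$|k_1|+|k_0'|\le CT,\qquad |k_0|\le CT^2,\qquad |k_1'|+|k_1''|+|k_0''|\le C,$$

and $k_1''=0$ for $t>t_1$.

Let $R=20/\beta+C_0T$, with $C_0$ a large absolute constant. Let $\chi_0$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Define

$$\tilde\varphi=\tfrac12y^2+\chi_0(y/R)\big(\varphi-\tfrac12y^2\big)$$

for $t\ge-\tau$, and $\tilde\varphi=y^2/2$ otherwise. The bounds above show that $\tilde\varphi$ satisfies the second derivative bounds in (c). They also give

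$$|\tilde\varphi_y|\ge|y|-CT\ge|y|/2\ge5/\beta\qquad\text{for }|y|\ge R/2. \tag{16}$$

*Smoothing.* Let $\Phi$ be the convolution of $\tilde\varphi$ with a standard nonnegative radial mollifier of radius $\rho$. Properties (a) and (c) follow, and (b) follows from (14).

On a disc of radius $\rho$, the function $\tilde\varphi_y$ varies by at most $C\rho\le1/\tau$. If $|\Phi_y|\le2/\beta$ at the center, then (16) shows that $\tilde\varphi=\varphi$ on the disc. Take $p$ to be the value of $-\Phi_y$ at the center. Averaging the estimates for $Q$ and $\varphi_t$ over the disc, and using $\gamma^2\le1/\tau$, proves (d). □

### 4.2 Proof of Theorem 2

*The family of maps.* Put $[t]=1+\operatorname{dist}(t,\tau\mathbb Z)$ and

$$\vartheta(t)=\vartheta_0+C_1\Big(\frac{\gamma^2}{[t]}+\frac1{\tau[t]^2}\Big).$$

Here $C_1$ is a large absolute constant, chosen before $M$, and $\vartheta_0$ is determined by $\int_0^\tau\vartheta=\gamma\lambda$. The bracket has integral $O(\gamma^2\log\tau+1/\tau)=O(\gamma/M)$ over a period. Hence $\vartheta_0\ge\gamma\lambda/(2\tau)$.

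Let $\Theta''=\vartheta$ with $\Theta'(0)=0$. For $(t,y)\in\mathbb R\times\mathbb R^{n-1}$, define

$$g(t,y)=-t+\beta^2\Theta(t)+\beta^2\sum_{j=2}^N\Phi\Big(t-j\tau,\frac{\langle e_j,y\rangle}{\beta}\Big)+\frac12\Big\|y-\sum_{j=2}^N\langle e_j,y\rangle e_j\Big\|^2 .$$

At most $2q$ of the vectors $e_j$ are nonzero, and these are orthonormal. We call the corresponding blocks *assigned*.

By Lemma 3(a), $\nabla g(0)=(-1,0)$. For any $t$, at most two of the numbers $t-j\tau$ lie in $W$. So (a)–(c) give, uniformly in $N$,

$$|g_{tt}|\le C\beta^2(q+1/\beta),\qquad \|g_{ty}\|\le C\beta\sqrt q,\qquad \|g_{yy}\|\le C.$$

Thus $\|\nabla^2g\|\le L_0$ for an absolute constant $L_0\ge1$. In the same way, $\nabla^2g$ is Lipschitz with constant $C/(\rho\beta)$.

On $\{\|\nabla g\|\le2\}$, every assigned block has $|\Phi_y|\le2/\beta$. The unassigned blocks have $|\Phi_y(\cdot,0)|\le C\tau\le2/\beta$, by (a)–(c). By (d), the finite sum of the terms $\Phi_t$ is bounded on this set. Since $|\Theta'(t)|\to\infty$ as $|t|\to\infty$, the coordinate $t$ is bounded there. By (c), so is $y$.

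*Answering the method.* Assume $n\ge3q+1$, and begin with all $e_j=0$. When the method queries $(t,y)$, assign each unassigned block $j\ge2$ with $t-j\tau\in W$. Choose its unit vector $e_j$ orthogonal to the earlier vectors and to the $y$ parts of all queries so far, including the present one. Answer with $\nabla g(t,y)$, computed with any $N$ such that $N\tau>t+\tau+1$.

A block assigned later has $\langle e_j,y\rangle=0$ and $t-j\tau\notin W$ at this query. By (a) and (b), assigning it does not change the answer. After $q$ queries, fix $N$ large enough for all of them. All answers then come from a single member $g$ of the family.

*The value of $h$ at the queries.* Let $(t,y)$ be a query with $\|\nabla g\|\le2$, and put $A=-g_t$. If $t\le0$, then $A\ge1$ and all blocks have the form in (a). Hence $h\ge\beta^2\vartheta_0$.

Suppose $t>0$. Then $\Theta'(t)=\gamma\lambda t/\tau+O(1)$. There are $t/\tau+O(1)$ blocks past their window. By (b), their terms $\Phi_t(t-j\tau,0)$ sum to $-\gamma\lambda t/\tau+O(1)$. Each block in its window contributes $O(\tau)$, by (d). Therefore

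$$\Big|\Theta'(t)+\sum_j\Phi_t(t-j\tau,0)\Big|\le C\tau.$$

For the assigned blocks, $\sum\Phi_y^2\le4/\beta^2$. Applying (d) and the Cauchy–Schwarz inequality gives

$$|A-1|\le C\beta^2(\tau+q)+C\beta\sqrt q\le\frac{C}{M\tau}\le\frac1\tau.$$

The last term of $g$ is convex, so

$$\frac h{\beta^2}\ge A^2\vartheta(t)+\sum_{\text{assigned}}D^2\Phi[A,-\Phi_y]+A^2\sum_{\text{unassigned}}\Phi_{tt}(t-j\tau,0).$$

No unassigned block is in its window, so the last sum is at least $-C\rho^2$. The numbers $t-j\tau$ are spaced $\tau$ apart, and at most $2q$ blocks are assigned. Hence

$$\sum_{\text{assigned}}E(t-j\tau)\le C\Big(\frac{\gamma^2}{[t]}+\frac1{\tau[t]^2}+\frac1{\tau^2}+\frac{\gamma^2\log q}{\tau}\Big).$$

Since $A^2\ge1/4$, a large choice of $C_1$ absorbs the first two terms. By (d),

$$h\ge\beta^2\Big(\frac{\vartheta_0}{4}-\frac C{\tau^2}-\frac{C\gamma^2\log q}{\tau}\Big)\ge\frac{\beta^2\gamma}{\tau}\Big(\frac\lambda8-\frac CM\Big).$$

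Now fix $M$ sufficiently large. There are then absolute constants $c_2,C_2>0$ such that $h\ge c_2/(q\log^4q)$ at every query with $\|\nabla g\|\le2$, and $\nabla^2g$ has Lipschitz constant at most $C_2\sqrt q\log^2q$.

*Scaling.* Run this construction in the variables $Lx/(L_0r)$, and set

$$F(x)=r\,\nabla g\Big(\frac{Lx}{L_0r}\Big),\qquad q=\Big\lfloor\frac{c_0\kappa}{\log^4\kappa}\Big\rfloor .$$

Take $c_0$ small and then $\kappa_0$ large. Then $3q+1\le n$, and parts 1 and 2 hold. At each of the first $q$ queries with $\|F\|\le2r$,

$$h\ge\frac{c_2Lr^2}{L_0\,q\log^4q}>\varepsilon .$$

This proves part 3. □

**Remark 2.** Suppose the Lipschitz constant $H$ of $J$ is held fixed as $\varepsilon\to0$. Applying Theorem 2 with $(H^2\varepsilon)^{1/5}$ in place of $L$ gives a lower bound of order $\varepsilon^{-4/5}/\log^4(1/\varepsilon)$. For that smaller class the optimal exponent lies between $4/5$ and $1$, and we do not determine it.

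## 5 Conclusion

For a symmetric system, the derivative of the merit function along the curve (3) is at least the signed stationarity measure of [1]. Searching along this curve avoids the short steps of backtracking. With a bounded level set and a Hölder Jacobian, the measure falls below $\varepsilon$ in $O(\varepsilon^{-1})$ evaluations, compared with the earlier $O(\varepsilon^{-2}|\log\varepsilon|)$. On the class in Theorem 2, this is optimal for deterministic methods up to a polylogarithmic factor.

As in [1], condition (2) alone does not imply that a point solves (1). We have not studied rounding errors or numerical performance, and the lower bound does not cover randomized methods.
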